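# The Price of Stability in Adaptive Output Feedback Control of Linear Systems under Symmetric Constraints Is a Factor of Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how much disturbance tolerance must be given up when a constrained adaptive controller is also required to be stabilizing. The plant is discrete-time and linear, and its parameters lie in an arbitrary compact set of observable models. The constraint and disturbance sets are polytopes with the origin in their interiors. Suppose that the constraints are symmetric and that some causal output feedback policy satisfies them. We prove that, once the disturbance set is scaled by any factor below one third, another policy satisfies the same constraints from the same initial states and is exponentially input-to-state stable, with a transient term that is uniform over the initial set. No common stabilizing gain, terminal set or persistent excitation is assumed. The factor three is optimal: for every smaller factor there is an example in which all constraint-satisfying policies keep an undisturbed, open-loop stable plant away from the origin forever. For constraints with asymmetry ratio $\kappa$, the optimal factor lies between $1+\kappa$ and $2+\kappa$. The construction is finite but not computationally efficient.

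## I. Introduction

Model predictive control (MPC) of an uncertain plant has two tasks. It must keep states and inputs within hard constraints, and it must bring the state to the origin when the disturbances die out. For a known linear plant with measured state and symmetric sets, the second task costs nothing beyond the first, because an invariant set supplies a Lyapunov function [1] (see Remark 2, and [2], [3] for related results). With unknown parameters, the safe inputs depend on what has been learned, and learning depends on how far the signals are from the origin. It is then unclear whether a plant that can be kept within its constraints can also be safely brought to rest.

Adaptive MPC addresses this question through sufficient conditions. The state feedback schemes [4], [5] assume one gain that stabilizes every admissible model. Dey and Bhasin [6] treat output feedback with constraints on all states. They require a common quadratically stabilizing gain and several invariant sets, and their ultimate bound is computed from the prior uncertainty rather than from the realized disturbance. Their later scheme [7] removes the common gain, but needs a terminal set inside constraints tightened for the worst prior model error. Köhler [8] avoids such offline designs by softening the state constraints. These results do not say how far their conditions are from being necessary.

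Two recent papers study fundamental limits. Ho [9] finds the optimal worst-case peak for a scalar plant and observes that his optimal law can remain away from the origin after a single disturbance pulse. Saligrama [10] shows that safety can exclude informative experiments and thereby force linear regret against a controller that knows the model. Neither gives a general implication from constraint satisfaction to stability.

In this paper, we prove such an implication and find its exact cost for symmetric constraints. Let $\delta_{\rm safe}$ be the supremum of the disturbance scales at which some causal output feedback policy satisfies the constraints. Let $\delta_{\rm stab}$ be the same supremum when the stability estimate (4) is also required. For compact families of observable plants, and polytopic constraint and disturbance sets with the origin in their interiors, we show that

$$\frac{\delta_{\rm safe}}{2+\kappa}\le\delta_{\rm stab}\le\delta_{\rm safe},$$

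where $\kappa=1$ for symmetric constraints (Theorems 1 and 2). The constant does not depend on the dimensions or on the size of the parametric uncertainty. For $\kappa=1$ it cannot be improved, even with a measured state and only two unknown parameters (Theorem 3). This limit applies to every deterministic controller, including every MPC scheme.

The proposed controller records a stretch of safe operation and then follows a fading copy of the record to the origin. If it is disturbed on the way, it restarts the safe policy from the middle of the record, at a reduced scale. Reusing measured trajectories is familiar from [11], [12], and shifting and scaling a safe set is the idea behind homothetic tubes [13]. The new step is a proof that an arbitrary nonlinear, history-dependent policy can be restarted in this way without knowledge of the plant or its state (Lemma 3).

### A. Notations

$\|\cdot\|$ is the Euclidean norm or its induced matrix norm, and $\mathbb B$ is the closed unit ball. Minkowski sum and Pontryagin difference are written $\oplus$ and $\ominus$. The integers from $a$ to $b$ form $\mathbb I_a^b$, and $x^{(i)}$ is a component of $x$. Symmetric always means symmetric about the origin. We often use that $a\mathbb S\oplus b\mathbb S\subseteq c\mathbb S$ when $\mathbb S$ is convex, $0\in\mathbb S$, $a,b\ge0$ and $a+b\le c$.

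## II. Problem Formulation

Consider the system

$$x_{t+1}=Ax_t+Bu_t+d_t,\qquad y_t=Cx_t,\qquad C=[\,I_q\;\;0\,],\tag{1}$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and the constraints

$$x_t\in\mathbb X,\qquad u_t\in\mathbb U\qquad\forall t\ge0.\tag{2}$$

The constant pair $(A,B)\in\Psi$, the initial state $x_0\in\mathbb X_0$ and the disturbances $d_t\in\delta\mathbb D$ are unknown. The sets and the scale $\delta>0$ are known.

**Assumption 1.** The set $\Psi$ is compact, and $(A,C)$ is observable for each of its elements. The sets $\mathbb X_0,\mathbb X,\mathbb U,\mathbb D$ are nonempty compact convex polytopes, and the last three contain the origin in their interiors.

This covers every polytope of plants in the observable canonical form used in [6], [7]. By observability and compactness, there is $c_y\ge1$ such that every solution of (1), with arbitrary inputs and disturbances, satisfies

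$$\|x_t\|\le c_y\max_{t-n\le i<t}\big(\|y_i\|+\|u_i\|+\|d_i\|\big)\qquad\forall t\ge n.\tag{3}$$

The *asymmetry ratio* $\kappa\ge1$ is the least number with $-\mathbb X\subseteq\kappa\mathbb X$ and $-\mathbb U\subseteq\kappa\mathbb U$.

A *policy* is any map $(y_0,\dots,y_t)\mapsto u_t$ on finite output sequences. It is *$\delta$-safe* if (2) holds for all $(A,B)\in\Psi$, all $x_0\in\mathbb X_0$ and all disturbances in $\delta\mathbb D$. A $\delta$-safe policy is *stable* if there are $c>0$ and $\rho\in(0,1)$ such that all these trajectories satisfy

$$\|x_t\|+\|u_t\|\le c\rho^t+c\sum_{i=0}^{t-1}\rho^{t-1-i}\|d_i\|\qquad\forall t\ge0.\tag{4}$$

In particular, the parametric uncertainty leaves no residual set: $d_t\to0$ implies $x_t\to0$. With $\sup\emptyset=0$, define

$$\delta_{\rm safe}\triangleq\sup\{\delta: \text{a }\delta\text{-safe policy exists}\},\qquad
\delta_{\rm stab}\triangleq\sup\{\delta: \text{a stable }\delta\text{-safe policy exists}\}.$$

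**Remark 1.** The term $c\rho^t$ in (4) allows initial probing even if $x_0=0$. No universal factor exists if it is replaced by $c\rho^t\|x_0\|$. To see this, take a measured state, $x_0=0$, the unit box as $\mathbb D$, an unknown $\sigma=\pm1$, and

$$x_{t+1}=\big(0,\;\sigma Lx_t^{(1)}+u_t^{(1)},\;\sigma u_t^{(2)}\big)+d_t.$$

Bound the magnitudes of the states by $1,1,3$ and those of the inputs by $L,2$. The input $u_0^{(2)}=2$ reveals $\sigma$, so $\delta_{\rm safe}\ge1$. A policy with $u_0=0$ can reach $x_1=(\delta,0,0)$ with $\sigma$ unknown, and therefore needs $\delta\le1/L$.

**Remark 2.** If $\Psi$ is a singleton, $q=n$, and $\mathbb X,\mathbb U,\mathbb D$ are symmetric, then $\delta_{\rm stab}=\delta_{\rm safe}$ by the standard argument of [1]. Safety places $\mathbb X_0$ in the maximal robust control invariant set $\mathbb S$, which is compact, convex and symmetric. For $x\in\partial\mathbb S$, choose $u\in\mathbb U$ with $Ax+Bu\in\mathbb S\ominus\delta\mathbb D$, and extend this choice by positive homogeneity. The set $\mathbb S\ominus\delta\mathbb D$ is convex, contains the origin and lies in $\lambda\mathbb S$ for some $\lambda<1$. The feedback is therefore safe and stable.

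Throughout Sections III–V, Assumption 1 holds and $\delta>0$ is fixed with

$$(2+\kappa)\,\delta<\delta_{\rm safe}.$$

## III. Backup Policy and Unconstrained Stabilizer

We use two auxiliary policies. The first is safe but need not be stable. The second is stabilizing but ignores the constraints.

**Lemma 1.** There are $\delta_1,r>0$, $\epsilon\in(0,1)$ and a $\delta_1$-safe policy $\pi$ with all its values in $(1-\epsilon)\mathbb U$ such that

$$r\mathbb B\subseteq\epsilon\mathbb U,\qquad(2+\kappa)\delta\mathbb D\oplus r\mathbb B\subseteq\delta_1\mathbb D.\tag{5}$$

*Proof.* Choose $(2+\kappa)\delta<\delta_1<\delta_2<\delta_{\rm safe}$ and a $\delta_2$-safe policy $\pi^\circ$. Values of $\pi^\circ$ outside $\mathbb U$ are never used on admissible trajectories, so we may replace them by zero. Choose $\epsilon$ with $-\epsilon B\mathbb U\subseteq(\delta_2-\delta_1)\mathbb D$ throughout $\Psi$, and set $\pi=(1-\epsilon)\pi^\circ$. A state trajectory of $\pi$ with disturbances $d_t\in\delta_1\mathbb D$ is a state trajectory of $\pi^\circ$ with disturbances $d_t-\epsilon B\pi^\circ(y_0,\dots,y_t)\in\delta_2\mathbb D$. Hence $\pi$ is $\delta_1$-safe. Every sufficiently small $r$ satisfies (5). ∎

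Any $\delta_2$-safe adaptive MPC can serve as $\pi^\circ$. If none is available, Appendix II gives a terminating procedure that computes $\pi^\circ$.

For the true pair $(A,B)$, a *virtual run* is a finite sequence $\xi_0,\xi_1,\dots$ with $\xi_0\in\mathbb X_0$ and

$$\xi_{i+1}-A\xi_i-B\pi(C\xi_0,\dots,C\xi_i)\in\delta_1\mathbb D.$$

It need not have occurred physically. Since $\pi$ is $\delta_1$-safe, every state of a virtual run lies in $\mathbb X$. The controller will maintain the output sequence $H$ of a virtual run, without knowing its states.

**Lemma 2.** There are a policy $\varphi$ and constants $c_\varphi\ge1$, $\rho\in(0,1)$ such that, for every $(A,B)\in\Psi$, every $x_0\in\mathbb R^n$ and every disturbance sequence,

$$\|x_t\|+\|u_t\|\le c_\varphi\rho^t\|x_0\|+c_\varphi\sum_{i=0}^{t-1}\rho^{t-1-i}\|d_i\|.\tag{6}$$

*Proof.* See Appendix I. ∎

Estimates of this type are known in unconstrained adaptive control [14], and the proof uses switching in the manner of [15]. Any policy satisfying (6) can be used below.

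## IV. Components Required to Design the Controller

Let $K\triangleq1+\kappa$. Choose $M\ge1$ to bound, uniformly over $\Psi$, the norms of $A$, of $B$, and of all elements of $\mathbb X$, $\mathbb U$, $\delta\mathbb D$ and $A\mathbb X\oplus B\mathbb U\oplus\delta\mathbb D$. Fix a threshold $\eta$ and an integer horizon $N$ by

$$\eta\triangleq\frac{r}{8K^2M},\qquad N\ge\max\Big\{n,\;\frac{6c_\varphi}{\eta}\Big(c_y+\frac{M}{1-\rho}\Big)\Big\}.\tag{7}$$

Note that $1/N\le\eta\le r$. The controller has three modes. A *phase* is one uninterrupted stay in a mode.

### A. Mode 1: Recording

In Mode 1, each $y_t$ is appended to $H$ and the input is $\pi(H)$. A phase that begins at $t_b$ ends at the first time $\tau$ for which some $t_r\in\mathbb I_{t_b+N}^{\tau-3N}$ satisfies

$$\|y_{\tau+i}-y_{t_r+i}\|+\|u_{\tau+i}-u_{t_r+i}\|\le1/N\qquad\forall i\in\mathbb I_{-N}^{-1}.\tag{8}$$

We then write $\bar x_i,\bar y_i,\bar u_i,\bar d_i$ for the signals at time $t_r+i$, and $\bar H_i$ for the value of $H$ at that time. States and outputs are used for $i\in\mathbb I_{-N}^{3N}$, and inputs and disturbances for $i\in\mathbb I_{-N}^{3N-1}$. The stored *record* consists of $\bar y_i$, $\bar H_i$ and $\bar u_i=\pi(\bar H_i)$. The quantities $\bar x_i$ and $\bar d_i\in\delta\mathbb D$ appear only in the analysis.

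As long as (2) holds, these phases have bounded length. Partition $(C\mathbb X\times\mathbb U)^N$ into $P$ cells so small that any two windows in one cell satisfy (8). Among the windows preceding the times $t_b+N+3Ni$, $i\in\mathbb I_0^P$, two share a cell. Hence $\tau-t_b\le T_1\triangleq N+3NP$.

### B. Mode 2: Following a Fading Record

Let $\lambda_k=1$ for $k\le0$, $\lambda_k=1-k/N$ for $0\le k\le N$, and $\lambda_k=0$ for $k\ge N$. For $k\ge-N$, define

$$e_k\triangleq x_{\tau+k}-\lambda_k\bar x_k,\qquad v_k\triangleq u_{\tau+k}-\lambda_k\bar u_k,\tag{9}$$

where terms with a zero coefficient are omitted. The record was produced by the same plant, so

$$e_{k+1}=Ae_k+Bv_k+w_k,\qquad w_k\triangleq d_{\tau+k}-\lambda_k\bar d_k+(\lambda_k-\lambda_{k+1})\bar x_{k+1}.\tag{10}$$

The signal $Ce_k=y_{\tau+k}-\lambda_k\bar y_k$ is measured. At time $\tau+k$, $k\ge0$, the controller proposes $v_k=\varphi(Ce_0,\dots,Ce_k)$ and tests

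$$\|Ce_k\|+\|v_k\|\le\eta.\tag{11}$$

If (11) holds, it applies $\lambda_k\bar u_k+v_k$. Otherwise it discards the proposal and raises an *alarm*. By (8), inequality (11) also holds for $k\in\mathbb I_{-N}^{-1}$.

### C. Mode 3: Returning through a Homothetic Tube

Let $\mu_k\triangleq\max\{\lambda_k,1/K\}$. For an alarm at time $t_a=\tau+k$, set $j\triangleq\min\{k,2N\}$ and

$$\alpha_l\triangleq\Big(1-\frac lN\Big)(\lambda_k-\mu_k),\qquad\beta_l\triangleq\Big(1-\frac lN\Big)\mu_k+\frac lN,\qquad l\in\mathbb I_0^N.\tag{12}$$

These coefficients satisfy

$$-1/K\le\alpha_l\le0,\qquad\beta_l\ge1/K,\qquad\kappa|\alpha_l|+\beta_l\le1.\tag{13}$$

The left side of the last inequality is affine in $l$ and equals $1$ at $l=N$. At $l=0$ it equals $\lambda_k$ if $\lambda_k\ge1/K$, and is at most $(\kappa+1)/K=1$ otherwise.

At the alarm, $H$ is reset to $\bar H_{j-1}$. At each time $t=t_a+l$, $l\in\mathbb I_0^{N-1}$, the controller performs

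$$\text{append }\frac{y_t-\alpha_l\bar y_{j+l}}{\beta_l}\text{ to }H,\qquad u_t=\alpha_l\bar u_{j+l}+\beta_l\pi(H).\tag{14}$$

We will show that the state then stays in the sections $\alpha_l\bar x_{j+l}\oplus\beta_l\mathbb X$, which lie in $\mathbb X$ by (13).

## V. The Proposed Controller

**Algorithm 1.** Start in Mode 1 with $t_b=0$ and $H$ empty. At each time $t$, measure $y_t$ and execute the step of the current mode.

1. *Mode 1.* Append $y_t$ to $H$. If (8) holds with $\tau=t$, store the record for the least admissible $t_r$, enter Mode 2 and execute Step 2 at once. Otherwise apply $u_t=\pi(H)$.
2. *Mode 2.* Set $k=t-\tau$. If (11) holds, apply $u_t=\lambda_k\bar u_k+v_k$. Otherwise set $t_a=t$, compute $j$ and (12), set $H=\bar H_{j-1}$, enter Mode 3 and execute Step 3 at once.
3. *Mode 3.* Execute (14) with $l=t-t_a$. If $l=N-1$, begin a new Mode 1 phase at $t_b=t+1$.

### A. Properties of the Controller

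The next lemma shows that the restart of $\pi$ is legitimate at every instant of Mode 2. This includes instants at which a large disturbance has entered the unmeasured states and is not yet visible in the output.

**Lemma 3.** Suppose that Step 2 is reached at time $\tau+k$ and that (2) held at all earlier times. Suppose also that each $\bar H_i$ is the output sequence of a virtual run ending in $\bar x_i$. Let $j=\min\{k,2N\}$. Then there is a virtual run whose last state is

$$\zeta_0\triangleq\bar x_j+\frac{e_k}{\mu_k}=\frac{x_{\tau+k}-\alpha_0\bar x_j}{\beta_0},\tag{15}$$

and whose earlier outputs form $\bar H_{j-1}$.

*Proof.* For $i\in\mathbb I_0^N$, put

$$k_i=k-N+i,\qquad j_i=j-N+i,\qquad\gamma_i=\frac{i}{N\mu_{k_i}}.$$

Either $j=k$, or $k>2N$ and every $\lambda_{k_i}$ is zero. In both cases $\lambda_{k_i}\bar x_{k_i}=\lambda_{k_i}\bar x_{j_i}$ and $\lambda_{k_i}\bar d_{k_i}=\lambda_{k_i}\bar d_{j_i}$. This gives the equality in (15). We also have

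$$0\le\gamma_i\le K,\qquad\gamma_i\lambda_{k_i}\le1,\qquad|\gamma_{i+1}-\gamma_i|\le2K^2/N.$$

We blend the error slowly into the record while leaving the recorded outputs unchanged. Let $o_i=C^\intercal Ce_{k_i}$ for $i<N$, let $o_N=0$, and define

$$\xi_i\triangleq\bar x_{j_i}+\gamma_i(e_{k_i}-o_i).$$

Then $\xi_0=\bar x_{j-N}$, $\xi_N=\zeta_0$, and $C\xi_i=\bar y_{j_i}$ for $i<N$. Attach $\xi_1,\dots,\xi_N$ to the virtual run that has outputs $\bar H_{j-N}$ and ends in $\xi_0$. For $i<N$, the outputs up to $\xi_i$ form $\bar H_{j_i}$, so $\pi$ returns exactly $\bar u_{j_i}$. By (10),

$$\xi_{i+1}-A\xi_i-B\bar u_{j_i}=(1-\gamma_i\lambda_{k_i})\bar d_{j_i}+\gamma_id_{\tau+k_i}+R_i,\tag{16}$$

where

$$R_i=\gamma_i\big(Bv_{k_i}+Ao_i+(\lambda_{k_i}-\lambda_{k_i+1})\bar x_{k_i+1}\big)-\gamma_{i+1}o_{i+1}+(\gamma_{i+1}-\gamma_i)e_{k_i+1}.$$

The sum of the first two terms on the right of (16) lies in $(1+K)\delta\mathbb D=(2+\kappa)\delta\mathbb D$.

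Inequality (11) holds at all indices from $-N$ to $k-1$, so $\|v_{k_i}\|\le\eta$ for $i<N$ and $\|o_i\|\le\eta$ for all $i$. Since (2) held before time $\tau+k$, every $\|e_{k_i}\|$ is at most $2M$. Using $1/N\le\eta$, we obtain

$$\|R_i\|\le3KM\eta+K\eta+4K^2M\eta\le r.$$

By (5), the right side of (16) lies in $\delta_1\mathbb D$. The extended sequence is therefore a virtual run. ∎

#### 1) Recursive feasibility

**Theorem 1.** If Assumption 1 holds and $0<(2+\kappa)\delta<\delta_{\rm safe}$, then Algorithm 1 is $\delta$-safe.

*Proof.* We prove (2) by induction on $t$, together with two statements about $H$ after the current entry has been appended:

- **(H1)** In Step 1, $H$ is the output sequence of a virtual run ending in $x_t$.
- **(H3)** In Step 3, $H$ is the output sequence of a virtual run ending in $\zeta_l\triangleq(x_{t_a+l}-\alpha_l\bar x_{j+l})/\beta_l$.

At $t=0$, (H1) holds because $x_0\in\mathbb X_0$.

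*Step 1.* By (H1), $x_t\in\mathbb X$. If the mode continues, then $u_t=\pi(H)\in\mathbb U$. Since $d_t\in\delta\mathbb D\subseteq\delta_1\mathbb D$, statement (H1) holds at $t+1$. If the mode ends, then (H1) at the times of this phase gives the hypothesis of Lemma 3 on the record.

*Step 2.* Whether or not an alarm occurs, Lemma 3 gives $x_t=\alpha_0\bar x_j+\beta_0\zeta_0$ with $\bar x_j,\zeta_0\in\mathbb X$. By (13),

$$x_t\in(\kappa|\alpha_0|+\beta_0)\mathbb X\subseteq\mathbb X.$$

If there is no alarm, then $u_t\in(1-\epsilon)\mathbb U\oplus\eta\mathbb B\subseteq\mathbb U$. If there is an alarm, Lemma 3 gives (H3) for $l=0$.

*Step 3.* By (H3) and (13), $x_t=\alpha_l\bar x_{j+l}+\beta_l\zeta_l\in\mathbb X$. In the same way, (14) gives $u_t\in\mathbb U$. Substituting (14) into (1),

$$\zeta_{l+1}-A\zeta_l-B\pi(H)=\frac{d_t+|\alpha_l|\bar d_{j+l}}{\beta_l}+\Big(\frac1{\beta_{l+1}}-\frac1{\beta_l}\Big)x_{t+1}-\Big(\frac{\alpha_{l+1}}{\beta_{l+1}}-\frac{\alpha_l}{\beta_l}\Big)\bar x_{j+l+1}.$$

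The first term lies in $(2+\kappa)\delta\mathbb D$, because $(1+|\alpha_l|)/\beta_l\le K+1$. The two coefficients in parentheses have magnitude at most $K^2/N$ and $2K^2/N$. The remaining terms thus have total norm at most $3K^2M/N\le r$.

By (5), $\zeta_{l+1}$ extends the virtual run. If $l<N-1$, this is (H3) at time $t+1$. If $l=N-1$, it is (H1) at time $t+1$, since $\alpha_N=0$ and $\beta_N=1$. ∎

#### 2) Stability

**Theorem 2.** If Assumption 1 holds and $0<(2+\kappa)\delta<\delta_{\rm safe}$, then Algorithm 1 satisfies (4), with the same rate $\rho$ as the unconstrained stabilizer in (6). Consequently, under Assumption 1 alone,

$$\frac{\delta_{\rm safe}}{2+\kappa}\le\delta_{\rm stab}\le\delta_{\rm safe}.\tag{17}$$

*Proof.* By Theorem 1, every Mode 1 phase lasts at most $T_1$ steps, and in every Mode 2 phase $\|e_0\|\le2M$ and $\|w_i\|\le3M$. Applying (6) to (10) gives

$$\|e_k\|+\|v_k\|\le c_\varphi\rho^k\|e_0\|+c_\varphi\sum_{i=0}^{k-1}\rho^{k-1-i}\|w_i\|\tag{18}$$

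at every index reached in the phase. At an alarm, $v_k$ denotes the discarded proposal. Let $c_1\triangleq c_\varphi\big(2M+3M/(1-\rho)\big)$, and choose an integer $T_2\ge1$ with $c_1\rho^{T_2}\le\eta/2$.

Fix $t$, and let $t_0\in\mathbb I_0^t$ be the least time such that $\|d_i\|\le1/N$ for all $t_0\le i<t$. We establish two facts about alarms.

*(a) If a Mode 1 phase begins at or after $t_0$, the following Mode 2 phase raises no alarm up to time $t$.*

We may suppose $\tau\le t$. For $-n\le i<0$, we have $\|w_i\|=\|d_{\tau+i}-\bar d_i\|\le2/N$. Applying (3) to (10) and using (8) gives $\|e_0\|\le3c_y/N$. For $0\le i<t-\tau$, we have $\|w_i\|\le(2+M)/N\le3M/N$. By (7), the right side of (18) is at most $\eta/2$, so (11) holds.

*(b) A Mode 2 phase that begins at $\tau$ raises no alarm in $[t_*+T_2,\,t]$, where $t_*\triangleq\max\{\tau+N,t_0\}$.*

Indeed, $w_i=d_{\tau+i}$ when $\tau+i\ge t_*$. At any time $t'=\tau+k\in[t_*,t]$ reached by the phase, (18) gives

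$$\|e_k\|+\|v_k\|\le c_1\rho^{t'-t_*}+c_\varphi\sum_{i=t_*}^{t'-1}\rho^{t'-1-i}\|d_i\|.\tag{19}$$

The second term is at most $\eta/2$ by (7). So is the first when $t'\ge t_*+T_2$.

Now set $T\triangleq4N+2T_1+T_2$ and suppose $t\ge t_0+T$. Consider the Mode 2 phase in progress at $t_0$, or the next one if there is none. It begins no later than $t_0+N+T_1$. If it raises an alarm by time $t$, then by (b) it does so before $t_0+2N+T_1+T_2$. The following Mode 2 phase then begins by $t_0+T-N$, and by (a) it lasts through time $t$.

In either case, $t$ is an instant without alarm in a Mode 2 phase with $t_*\le t_0+T$. At this instant $\lambda_k=0$, so $x_t=e_k$ and $u_t=v_k$. By (19),

$$\|x_t\|+\|u_t\|\le c_1\rho^{t-t_0-T}+c_\varphi\sum_{i=0}^{t-1}\rho^{t-1-i}\|d_i\|.$$

This also holds for $t<t_0+T$, because the left side is at most $2M\le c_1$.

If $t_0=0$, the first term is $c_1\rho^{-T}\rho^t$. If $t_0>0$, then $N\|d_{t_0-1}\|>1$, and hence

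$$\rho^{t-t_0}\le N\rho^{t-1-(t_0-1)}\|d_{t_0-1}\|.$$

This proves (4) with $c=c_\varphi+Nc_1\rho^{-T}$. Since $\delta<\delta_{\rm safe}/(2+\kappa)$ was arbitrary, the first inequality in (17) follows. The second holds by definition. ∎

**Remark 3.** The theorem shrinks none of $\Psi$, $\mathbb X_0$, $\mathbb X$ and $\mathbb U$, so it also describes feasible regions. Write $\mathbb X_0=\hat x_0\oplus\widetilde{\mathbb X}_0$ as in [6]. If any controller can meet the constraints from the estimate $\hat x_0$ at some scale above $(2+\kappa)\delta$, then $\hat x_0$ admits a safe and stable controller at scale $\delta$. In particular, the unions over $\delta>0$ of the safe regions and of the safely stabilizable regions coincide.

**Remark 4.** Algorithm 1 is a supervisor and does not itself solve a receding-horizon problem. The bound $T_1$ comes from a covering argument, so the gain $c$ can be very large. We claim sharpness only for the disturbance factor.

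## VI. Example Showing That the Factor Three Is Optimal

**Theorem 3.** For every $\delta^\circ\in(1,3)$ there is a problem satisfying Assumption 1 with the following properties. The state is measured, $\mathbb X_0$ is a point, and $\mathbb X,\mathbb U,\mathbb D$ are symmetric boxes. The set $\Psi$ is a polytope with four vertices, and its matrices $A$ share a quadratic Lyapunov function. Moreover:

1. A $\delta^\circ$-safe policy exists.
2. For one plant in $\Psi$ and $d_t\equiv0$, every $1$-safe policy gives $\inf_t\|x_t\|>0$.

Hence $\delta_{\rm safe}\ge\delta^\circ$ and $\delta_{\rm stab}\le1$. Together with Theorem 2, this shows that the supremum of $\delta_{\rm safe}/\delta_{\rm stab}$ over all problems with Assumption 1, $\kappa=1$ and $\delta_{\rm safe}>0$ equals $3$.

*Proof.* The symbols introduced here are local to this section. Choose, in order:

- $\varepsilon\in(0,1/100]$ and $\sigma_0\in(0,1)$ with $3\sigma_0>\delta^\circ(1+2\varepsilon)$;
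- $\theta_0=\varepsilon(3-\delta^\circ)/12$;
- an integer $\nu$ with $\max\{1/\nu,\;\sigma_0^\nu,\;(1-\theta_0/2)^\nu\}\le\varepsilon$;
- $\omega>0$ with $\omega\le\min\{\varepsilon/\nu,\;\varepsilon\theta_0/6\}$ and $(3-4\omega)\sigma_0>\delta^\circ(1+2\varepsilon)$.

The unknown parameters are $(\theta,\sigma)\in[0,2]\times[-1,1]$. The table defines the plant and the box $\mathbb D$.

| State | Next value before the disturbance | Half-width of $\mathbb D$ |
|---|---|---|
| $s$ | $(1-\omega)s+\omega u^{(1)}$ | $\omega^2/3$ |
| $g\in\mathbb R^2$ | $(\theta/\varepsilon)\,(s+u^{(2)},\;u^{(3)})$ | $1$ in each component |
| $p$ | $\sigma(2s+u^{(2)})$ | $1+2\varepsilon$ |
| $a$ | $0$ | $1$ |
| $b$ | $(1-\theta/2)a$ | $\omega$ |
| $f$ | $b$ | $\omega$ |
| $z^{(0)}$ | $\sigma f+u^{(3)}$ | $\omega$ |
| $z^{(i)}$, $1\le i\le\nu$ | $\sigma z^{(i-1)}$ | $\varepsilon$ if $i=1$, otherwise $\omega$ |
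| $z^{(i)}$, $\nu<i\le2\nu$ | $(1-\theta/2)z^{(i-1)}$ | $\omega$ |

The constraints are

$$|u^{(1)}|,|u^{(2)}|\le1,\qquad|u^{(3)}|\le4,\qquad\|g\|_\infty\le3,\qquad|z^{(2\nu)}|\le\tfrac12,$$

and all other states are bounded in magnitude by $10$. Initially $s=1-\omega$ and the other states are zero.

The matrices are affine in $(\theta,\sigma)$. Each $A$ is lower triangular with diagonal entries in $\{0,1-\omega\}$. One diagonal change of coordinates therefore makes all of them strict contractions, which gives the common Lyapunov function.

The mechanism is as follows. A pulse in $a$ endangers $z^{(2\nu)}$ only if $\theta\approx0$ and $|\sigma|\approx1$, and cancelling it requires the sign of $\sigma$. The constraint on $g$ can prevent this sign from being measured in advance. After the pulse, it can be measured in time only if the slow state $s$ is already away from zero.

*Part 1: a $\delta^\circ$-safe policy.* Apply $u^{(1)}\equiv1-\omega$. This keeps $s\in[1-2\omega,1]$. Under any inputs, $|a|\le3$ and $|b|,|f|\le4$.

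Whenever $|a_{t-1}|\ge\varepsilon$, the estimate $\hat\theta_t=2(1-b_t/a_{t-1})$ satisfies $|\hat\theta_t-\theta|\le6\omega/\varepsilon\le\theta_0$. Let $t_1$, possibly infinite, be the first time with $|a_{t_1-1}|\ge\varepsilon$ and $\hat\theta_{t_1}\le2\theta_0$. Apply

$$(u_t^{(2)},u_t^{(3)})=\begin{cases}(-s_t,\,0),&t<t_1,\\(1,\,0),&t=t_1,\\(-s_t,\,-\hat\sigma f_t),&t>t_1,\end{cases}\qquad\hat\sigma\triangleq\operatorname{sign}p_{t_1+1}.$$

These inputs are admissible. Up to time $t_1$, the state $g$ contains only the disturbance. If $t_1$ is finite, then $\theta\le3\theta_0$, so $\|g\|_\infty\le12\theta_0/\varepsilon+\delta^\circ=3$ afterwards. Also $|p|\le6$.

The disturbances entering the $z$-chain contribute at most $3\varepsilon+6\nu\omega\le9\varepsilon$ to any of its states. Thus $|z^{(i)}|\le8+9\varepsilon\le10$. Furthermore, $|z_t^{(2\nu)}|\le9\varepsilon$ for $t\le2\nu$, and

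$$|z^{(2\nu)}_{t+2\nu+1}|\le|\sigma|^\nu(1-\theta/2)^\nu\,|\sigma f_t+u_t^{(3)}|+9\varepsilon.\tag{20}$$

The first term of (20) is at most $8\varepsilon$ in every case:

- If $\theta>\theta_0$ or $|\sigma|<\sigma_0$, this follows from the choice of $\nu$.
- If $\theta\le\theta_0$ and $t\le t_1$, then either $t<2$ or $|a_{t-2}|<\varepsilon$, since otherwise $t_1\le t-1$. Hence $|f_t|\le\varepsilon+6\omega\le2\varepsilon$, while $u_t^{(3)}=0$.
- If $|\sigma|\ge\sigma_0$ and $t>t_1$, then $|\sigma|(2s_{t_1}+1)>\delta^\circ(1+2\varepsilon)$, so $\hat\sigma=\operatorname{sign}\sigma$. The term is at most $4|\sigma|^\nu(1-|\sigma|)\le4/\nu\le4\varepsilon$.

Therefore $|z^{(2\nu)}|\le17\varepsilon<1/2$, and the policy is $\delta^\circ$-safe.

*Part 2: no $1$-safe policy converges.* Fix a $1$-safe policy. Call a finite state sequence *uninformative* if every plant in $\Psi$ can generate it under this policy with disturbances in $\mathbb D$.

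If $x_0,\dots,x_t$ is uninformative, the plant may have $\theta=2$, and the next disturbance on either component of $g$ may be $\pm1$. The constraint $\|g\|_\infty\le3$ then forces

$$|s_t+u_t^{(2)}|\le\varepsilon,\qquad|u_t^{(3)}|\le\varepsilon.\tag{21}$$

Consider the *nominal* trajectory, generated by $(\theta,\sigma)=(1,0)$ without disturbances. Along it, $p,a,b,f$ and all $z^{(i)}$ with $i\ge1$ vanish, and $z_{t+1}^{(0)}=u_t^{(3)}$.

We claim that all its prefixes are uninformative. Suppose this holds up to time $t$. The undisturbed successor under any $(\theta,\sigma)$ differs from the nominal one only in $g$, $p$ and $z^{(1)}$. The respective differences are

$$\frac{\theta-1}{\varepsilon}\big(s_t+u_t^{(2)},\,u_t^{(3)}\big),\qquad\sigma\big(2(s_t+u_t^{(2)})-u_t^{(2)}\big),\qquad\sigma z_t^{(0)}.$$

By (21), their components are bounded by $1$, $1+2\varepsilon$ and $\varepsilon$, respectively. A disturbance in $\mathbb D$ cancels them, which proves the claim.

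Now suppose $|s_t|\le\varepsilon/2$ at some time on the nominal trajectory. Change the next nominal state by setting $a_{t+1}=1$. The sequence up to $t+1$ is still uninformative, so (21) holds at times $t$ and $t+1$.

Continue for two steps with the undisturbed plant $(0,0)$. At times $t+1$ and $t+2$,

$$|s|\le\varepsilon/2+2\omega\le\varepsilon,\qquad f=0,\qquad|z^{(0)}|\le\varepsilon,\qquad z^{(i)}=0\quad(i\ge1).$$

In particular, $|2s+u^{(2)}|\le1+2\varepsilon$. Both plants $(0,1)$ and $(0,-1)$ can therefore generate these two steps with disturbances in $\mathbb D$.

At time $t+3$, we have $f=1$, and the policy applies the same input to both plants. For one of them, $|\sigma+u^{(3)}_{t+3}|\ge1$. With no further disturbance, this plant reaches $|z^{(2\nu)}_{t+4+2\nu}|\ge1$, contradicting safety.

Hence $|s_t|>\varepsilon/2$ at every time on the nominal trajectory. Every $\delta$-safe policy with $\delta\ge1$ is $1$-safe, so $\delta_{\rm stab}\le1$. ∎

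**Remark 5.** For every $\kappa$, the constant $2+\kappa$ is within one of the best possible. Take $x_{t+1}=u_t+d_t$, $x_0=0$, $\mathbb X=[-1,\kappa]$, $\mathbb U=[-\kappa,\kappa]$ and $\mathbb D=[-1,\varepsilon]$. The constant input $\delta-1$ is safe for $\delta=(1+\kappa)/(1+\varepsilon)$. Every safe policy needs $u_t\ge\delta-1$, whereas (4) forces $u_t\to0$ when $d_t\equiv0$. Thus $\delta_{\rm stab}\le1$, and letting $\varepsilon\to0$ shows that the best factor is at least $1+\kappa$.

## VII. Conclusion

For compact families of observable linear plants under Assumption 1, the ability to satisfy hard constraints already implies the ability to satisfy them with the exponential stability estimate (4), at a smaller disturbance scale. For symmetric constraints, the worst-case loss is exactly a factor of three, and parametric uncertainty alone can cause it. Thus an adaptive MPC scheme that guarantees convergence cannot, in general, tolerate every disturbance level that a merely safe controller tolerates. The exact factor for asymmetric constraints and an efficient implementation remain open.

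## Appendix I: Proof of Lemma 2

Every pair in $\Psi$ is stabilizable. Otherwise there is a nonzero complex row vector $h$ with $hB=0$ and $hA=\lambda h$, $|\lambda|\ge1$. Take $d$ with $\pm d\in\delta\mathbb D$ and $hd\ne0$. At each step, one of the two signs gives $|hx_{t+1}|^2\ge|hx_t|^2+|hd|^2$. This contradicts the existence of a $\delta$-safe policy.

Each plant therefore has a stabilizing observer-based linear controller, which works with uniform constants on a neighborhood of that plant. By compactness, there are $J$ such controllers and constants $c_2\ge1$, $\varrho\in(0,1)$ with the following property. For each plant, one of them, called *correct*, gives

$$\|x_t\|+\|u_t\|\le c_2\varrho^{t-t'}\|x_{t'}\|+c_2\max_{t'\le i<t}\|d_i\|$$

when started from zero internal state at time $t'$.

Choose $L\ge n$ with $c_2c_y\varrho^{L-n}\le1/4$. Epoch $i$ consists of the times $iL\le t<(i+1)L$. Define $m_0=\|x_0\|$ and

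$$m_i=\max_{iL-n\le t<iL}\big(\|y_t\|+\|u_t\|\big)\quad(i\ge1),\qquad D_i=\max_{\max\{0,iL-n\}\le t<(i+1)L}\|d_t\|.$$

The policy $\varphi$ uses one controller in each epoch, started from zero internal state. It uses the first controller in epochs $0$ and $1$. After epoch $i\ge1$, it moves cyclically to the next controller if $m_{i+1}>m_i/2$, and otherwise keeps the current one.

By (3), $\|x_{iL}\|\le c_y(m_i+D_i)$. Hence there is $G\ge1$, uniform over plants and controllers, such that throughout epoch $i$,

$$\|x_t\|+\|u_t\|\le G(m_i+D_i).\tag{22}$$

In particular, $m_{i+1}\le G(m_i+D_i)$. After enlarging $G$, we also have $m_{i+1}\le m_i/4+GD_i$ whenever the correct controller is used. If the correct controller is abandoned after epoch $i$, then $m_i<2m_{i+1}$, and so $m_{i+1}\le2GD_i$.

Fix an epoch $I$. Let $i_0\le I$ be the first epoch after the latest abandonment of the correct controller, or $i_0=0$ if there has been none. Among the epochs $i_0,\dots,I-1$, at most $J$ violate $m_{i+1}\le m_i/2$: possibly epoch $0$, and at most $J-1$ epochs that end in a switch. Iterating from $i_0$ gives

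$$m_I\le(2G)^{J+1}\Big(2^{-I}\|x_0\|+\sum_{i=0}^{I-1}2^{-(I-1-i)}D_i\Big).$$

For $t$ in epoch $I$, substitute this into (22). By causality, the disturbances at times $t$ and later may be set to zero. Each remaining disturbance enters at most two consecutive $D_i$. This proves (6) with $\rho=2^{-1/L}$. ∎

## Appendix II: Computing a Safe Policy

Let $0<\delta_2<\delta_{\rm safe}$. For $h>0$, let $Q$ round each coordinate to the grid $h\mathbb Z$. Take finite $h$-nets $\Psi_h\subseteq\Psi$ and $\mathbb U_h\subseteq\mathbb U$, and put $\mathbb W_h=(\delta_2+\sqrt h)\mathbb D$. All $O(h)$ bounds below depend only on the problem data.

Consider the following game. An opponent secretly chooses $(A,B)\in\Psi_h$ and $\xi_0\in Q(\mathbb X_0)$. In round $t$, the controller sees $C\xi_t$ and chooses $u_t\in\mathbb U_h$. It loses if

$$\mathbb S_t\triangleq(A\xi_t+Bu_t)\oplus\mathbb W_h\not\subseteq\mathbb X.$$

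Otherwise the opponent chooses a grid point $\xi_{t+1}\in\mathbb S_t$. This is a finite safety game with partial observation. The subset construction [16] decides it and returns a finite-memory winning strategy if one exists.

*For small $h$, a winning strategy fed with $Q(y_t)$ is $\delta_2$-safe.* Since $\delta_{\rm safe}>0$, we have $\mathbb X_0\subseteq\mathbb X$. Let $(A,B)\in\Psi_h$ be nearest to the true plant, and let $\xi_t=Q(x_t)$. If $x_t\in\mathbb X$, then $x_{t+1}$ and $Q(x_{t+1})$ both differ from $A\xi_t+Bu_t+d_t$ by $O(h)$. For $h$ below a computable threshold, both lie in $\mathbb S_t\subseteq\mathbb X$. The claim follows by induction.

*For small $h$, a winning strategy exists.* Take a $\delta_3$-safe policy $\pi'$ with $\delta_3>\delta_2$. Given $C\xi_0$, let $y_0'$ be the nearest point of $C\mathbb X_0$. Hoffman's bound [17] states that the distance from a point to a nonempty polyhedron is at most a constant times the violation of its defining inequalities, with a constant that depends only on the coefficient matrix. It yields $x_0'\in\mathbb X_0$ with $Cx_0'=y_0'$ and $\|x_0'-\xi_0\|=O(h)$.

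Let $x_t'=\xi_t$ for $t\ge1$, and play the point of $\mathbb U_h$ nearest to $u_t'=\pi'(y_0',C\xi_1,\dots,C\xi_t)$. Suppose that $x_0',\dots,x_t'$ is a trajectory of $\pi'$ with disturbances in $\delta_3\mathbb D$. Then $u_t'\in\mathbb U$ and, for small $h$,

$$\mathbb S_t\subseteq(Ax_t'+Bu_t')\oplus\delta_3\mathbb D\subseteq\mathbb X.$$

The controller does not lose, and $\xi_{t+1}$ extends the trajectory. By induction the strategy wins.

Starting below the threshold and halving $h$ until the game is won therefore produces a $\delta_2$-safe policy after finitely many steps. ∎
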